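\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\er}{Erd\H{o}s-R\'enyi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tavg}{t_{\mathrm{avg}}}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Sampling and Sparsity: Expected-Degree Thresholds for the Mixing of Stochastic Q-Learning in \er\ and Block Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
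\maketitle

\begin{abstract}
Convergence guarantees for multi-agent Q-Learning on random networks have so far concerned a deterministic approximation of the algorithm. For general games, they need an exploration rate that diverges with the number of agents $N$, even when the expected degree $d$ is fixed. We study the stochastic algorithm itself, with sampled actions and a constant learning rate $\alpha$, in arbitrary polymatrix games with edge payoffs in $[0,1]$ and at most $n$ actions. Suppose that the network is \er\ and that the exploration rate $T$ exceeds both $(1+\epsilon)d/2$ and a constant depending only on $\epsilon,\alpha,n$. For fixed parameters, we prove that play converges in distribution within $O(1)$ rounds for the average agent, and within $N^{O(\ln T/T)}$ rounds for all agents jointly. This holds when agents observe the realised reward of every action. With bandit feedback it holds with $3d$ in place of $d/2$. The constant $1/2$ is optimal: for large $d$ and slightly smaller $T$, a coordination game needs $e^{\Omega(N)}$ rounds. We obtain the corresponding threshold for the Stochastic Block model. For \er\ networks with full feedback we also locate, up to logarithms, a second threshold $T\approx\alpha^{-1/2}$. There the worst-case time of the average agent changes from nearly linear to exponential in $1/\alpha$.
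\end{abstract}

\section{Introduction}

Independent Q-Learning \cite{watkins} is among the simplest ways to train many agents at once. Each agent keeps a running estimate of the value of its actions, and favours those that look best. An exploration rate $T$ sets the strength of this preference. With little exploration the agents may cycle, behave chaotically, or end up in an outcome dictated by their initialisation. When every agent interacts with every other, the exploration needed for stability grows with the size of the population \cite{sanders}.

Sparse interaction is a natural remedy. Leonte, Hussain, Huser, Belardinelli and Paccagnan \cite{source} proposed that stability on a random network is governed by the expected degree $d$, and not by the number of agents $N$. They proved that the Q-Learning Dynamics (QLD), an ODE model of the algorithm \cite{sato}, converges when $T>\delta_I\rho(G)$. Here $\delta_I$ measures how far the game is from zero-sum, and $\rho(G)$ is the spectral radius of the network.

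For sparse networks this leaves the proposal open. At fixed $d$, a few agents of high degree make $\rho(G)$ grow like $\sqrt{\ln N/\ln\ln N}$ \cite{ks}. The obstruction is real. For every fixed $d$ and $T$, QLD has many equilibria in a coordination game on a large \er\ network (see Section~\ref{sec:main}). However, the algorithm samples its actions, whereas the ODE does not. We therefore ask:

\begin{center}
\textit{Does the expected degree determine how much exploration the Q-Learning algorithm needs, however many agents there are?}
\end{center}

\paragraph{Model.} Agents play a network polymatrix game with edge payoffs in $[0,1]$ and at most $n$ actions each. The payoffs may differ between edges, and may be chosen after the network is drawn. Each agent samples an action from the Boltzmann distribution, then updates its Q-values with a constant learning rate $\alpha$. Under \emph{full feedback} it updates every action, and under \emph{bandit feedback} only the one it played. With a constant learning rate the Q-values need not settle at a point, so we study convergence in distribution. We measure the time until the law of all future play is nearly independent of the initial Q-values.

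\paragraph{Contributions.} We answer the question affirmatively, in the worst case over games.

First, fix $\alpha$ and $n$. On \er\ networks of any expected degree $d$, an exploration rate that does not depend on $N$ gives fast convergence in all games simultaneously (Theorem~\ref{thm:er}). The average agent needs a bounded number of rounds, and the whole network a small power of $N$. The expected distance from an agent's strategy to a Quantal Response Equilibrium falls to $O(T^{-1/2})$ (Proposition~\ref{prop:qre}).

Second, we identify the threshold. As $d\to\infty$, the critical exploration rate is $(\frac12+o(1))d$ under full feedback. Under bandit feedback it lies between $(\frac12-o(1))d$ and $(3+o(1))d$ (Corollary~\ref{cor}). Just below $d/2$, convergence can take time exponential in $N$. For the Stochastic Block model with large degrees and full feedback, the threshold is given by the spectral radius of a matrix with one row per community (Theorems~\ref{thm:sb} and~\ref{thm:slow}).

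Third, we determine the role of the learning rate, for \er\ networks with $d\ge1$, full feedback and $T$ above the degree threshold. The average agent converges in $O(\alpha^{-1}\ln(2/\alpha))$ rounds if $\alpha T^2\gg\ln^3T$. It may need $e^{\Omega(1/\alpha)}$ rounds if $\alpha T^2\ll1/\ln T$ (Theorem~\ref{thm:alpha}).

The main tool is a Lyapunov function given by a sum over trees of high-degree agents. It applies to any network, and needs no potential function, monotonicity or reversibility. Proofs are in the Appendix.

\subsection{Related Work}

QLD converges in weighted zero-sum polymatrix games at every positive exploration rate \cite{leonardos}. For general network games, the known conditions involve the maximum degree or the spectral radius \cite{hussain,source}. Recent work sharpens spectral conditions for deterministic logit maps \cite{wang}, and studies deterministic learning with random payoffs on the complete graph \cite{chan}. For payoff-based algorithms, \cite{leslie} treats special classes of games with vanishing learning rates, and \cite{faizal} gives finite-sample bounds for zero-sum polymatrix games. We know of no earlier guarantee for general games on sparse \er\ networks at an exploration rate independent of $N$.

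Logit dynamics in potential games is a Glauber dynamics \cite{blume}. For the ferromagnetic Ising model, Mossel and Sly \cite{mossel} found the exact mixing threshold on sparse \er\ graphs, and \cite{liu} treats random signs. These arguments rely on a reversible Gibbs measure, which Q-Learning lacks. One-step contraction arguments \cite{hayes,bremaud} can accommodate memory and irreversibility, but lead back to the spectral radius.

Our method is closest to work on the contact process. Bhamidi, Nam, Nguyen and Sly \cite{bnns} proved that it has a subcritical phase on random graphs with exponential degree tails. Nam, Nguyen and Sly \cite{nns} showed that its critical value on \er\ graphs is asymptotic to $1/d$. Our tree weights are inspired by their device of forbidding a vertex to recover before its subtrees do. Theorem~\ref{thm:alpha} shares an idea with Nguyen and Sly \cite{ns}, namely that most of the influence leaving a hub never returns to it. These papers use recursions on Galton-Watson trees for a process with two states per vertex. Q-values are continuous and retain old disagreements, and our argument works directly on the finite network. Definition~\ref{def:hub} is a form of greedy lattice animal \cite{cox}.

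\section{Background}

\paragraph{Game Model.} The agents $\mathcal N=\{1,\dots,N\}$ are the nodes of an undirected network with adjacency matrix $G$. We write $l\sim k$ for neighbours, and $d_k$ for the degree of $k$. Agent $k$ has a finite action set $\mathcal A_k$, and a payoff matrix $A^{kl}$ for each $l\sim k$. Against mixed strategies $\mathbf x$, its action $i$ has expected reward $r_{ki}(\mathbf x)=\sum_{l\sim k}(A^{kl}\mathbf x_l)_i$. All games in this paper satisfy the following.

\begin{assumption}
Each agent has at most $n$ actions, where $n\ge2$, and all entries of every $A^{kl}$ lie in $[0,1]$.
\end{assumption}

The \emph{coordination game} has actions $\pm1$, and every $A^{kl}$ is the identity matrix.

\paragraph{Q-Learning Algorithm.} Agent $k$ has an exploration rate $T_k>0$ and Q-values $Q_{ki}\in[0,d_k]$. In round $t$ the agents draw actions $a_k(t)$ independently, with probabilities
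\[
x_{ki}(t)=\frac{\exp(Q_{ki}(t)/T_k)}{\sum_j\exp(Q_{kj}(t)/T_k)}.
\]
The realised rewards are $R_{ki}(t)=\sum_{l\sim k}[A^{kl}]_{i,a_l(t)}$. For a learning rate $\alpha\in(0,1]$, the update is
\begin{equation}\label{eq:update}
Q_{ki}(t+1)=(1-\alpha)Q_{ki}(t)+\alpha R_{ki}(t).
\end{equation}
Under \emph{full feedback}, \eqref{eq:update} is applied to every $i$. Under \emph{bandit feedback}, it is applied to $i=a_k(t)$ only. In both cases $Q(t)$ is a Markov chain on $\prod_k[0,d_k]^{\mathcal A_k}$.

\paragraph{Solution Concepts.} A joint strategy $\mathbf x^*$ is a \emph{Quantal Response Equilibrium} (QRE) \cite{qre} if $x^*_{ki}\propto\exp(r_{ki}(\mathbf x^*)/T_k)$ for every $k$. These are the fixed points of QLD. For the algorithm we use the following notion.

\begin{definition}[Convergence Times]
For $S\subseteq\mathcal N$, let $\tv_S(t)$ be the supremum, over pairs of initial states, of the total variation distance between the two laws of $(a_k(s))_{k\in S,\,s\ge t}$. Let $t_S=\min\{t:\tv_S(t)\le1/4\}$, and
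\[
\tmix=t_{\mathcal N},\qquad \tavg=\frac1N\sum_kt_{\{k\}}\le\tmix .
\]
\end{definition}

The chain is Feller on a compact space, so it has a stationary law. Thus $\tv_S(t)$ also bounds the distance from stationary play. The law of stationary play is unique if $\tv_{\mathcal N}(t)\to0$.

\paragraph{Additional Notation.} We put $\Lambda=n/\alpha\ge2$. The spectral radius is $\rho(\cdot)$, and $\dist$ is distance in the network. Throughout, $\epsilon\in(0,1)$ and $B\ge1$ are parameters. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\epsilon$ and $B$, and may change between lines. ``With high probability'' refers to $N\to\infty$.

\section{Convergence of Stochastic Q-Learning in Graphs}\label{sec:main}

We first bound the convergence time on an arbitrary network, in terms of how exposed each agent is to agents of high degree. We then bound this exposure in random networks.

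\begin{definition}[Influence Matrix]
Under full feedback, let $M=\frac12\diag(T_k)^{-1}G$. Under bandit feedback, let $M=\diag(T_k)^{-1}\big(G+2\diag(d_k)\big)$.
\end{definition}

\begin{definition}[Hubs and Exposure]\label{def:hub}
Fix $v\in[1,B]^N$. Put $\theta=1-\epsilon/2$, $b=\theta^{-1/3}$ and $\beta=\ln b$. The \emph{load} of agent $k$ is $\ell_k=(Mv)_k$. The agent is a \emph{hub} if $\ell_k>\theta v_k$, and is \emph{regular} otherwise. Let $H$ and $U$ be the sets of hubs and regular agents, and let $W(S)=\sum_{h\in S\cap H}\ell_h$. For $\lambda\ge0$, the \emph{exposure} of $k$ is
\[
\sigma_k(\lambda)=\max\big\{\lambda W(S)-\beta(|S|-1)\;:\;k\in S\subseteq\mathcal N,\ S\text{ connected}\big\}\ge0 .
\]
\end{definition}

\begin{lemma}\label{lem:det}
For every network, game and choice of exploration rates, under either feedback, and for all $S\subseteq\mathcal N$, $q\ge1$ and $t\ge1$,
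\[
\tv_S(t)\le\Lambda^2\Big(\frac{Cq\Lambda}{t}\Big)^q\sum_{k\in S}\exp\big(\sigma_k(Cq\Lambda)\big).
\]
\end{lemma}

\paragraph{Discussion.} Differences between two runs of the algorithm contract on average at regular agents, but can be amplified at hubs. In the ODE, a hub and its neighbours can sustain a difference forever. In the algorithm, a hub transmits only one action per round, and the two runs occasionally draw the same actions for long enough to erase the difference. The difficulty is that hubs may pass the difference to one another in the meantime. Lemma~\ref{lem:det} shows that the cost of this is exponential in the total load of a group of hubs, discounted by the number of agents needed to connect them.

\paragraph{\er.} In the ER model, each edge is present independently with probability $p$, and $d=p(N-1)$. All agents use the same rate $T$. We set $\kappa=1/2$ under full feedback and $\kappa=3$ under bandit feedback, so that $\E[M]\one=(\kappa d/T)\one$.

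\paragraph{Stochastic Block Model.} In the SB model there are $m$ communities of equal size, and agent $k$ lies in community $z(k)$. Fix a symmetric $m\times m$ matrix $P$ with positive entries, and numbers $\eta_1,\dots,\eta_m\ge1$. At scale $T$, edges are present independently with probabilities $p_{kl}=TmP_{z(k)z(l)}/N\le1$, and $T_k=T\eta_{z(k)}$. An agent in community $z$ thus has about $TP_{zz'}$ neighbours in $z'$. Put
\[
\rho_{\rm full}=\rho\big(\tfrac12\diag(\eta)^{-1}P\big),\qquad
\rho_{\rm bandit}=\rho\big(\diag(\eta)^{-1}(P+2\diag(P\one))\big).
\]

One lemma covers both models. Its hypothesis concerns the \emph{expected} influence matrix only.

\begin{lemma}\label{lem:rand}
Let $G$ have independent edges, let $T\ge2$, and let $T_k\in[T,BT]$ for all $k$. Suppose that $\E[M]v\le(1-\epsilon)v$ for a deterministic $v\in[1,B]^N$. Then, with $\lambda_T=cT/\ln T$, we have $\E\exp(\sigma_k(\lambda_T))\le6$ for every $k$.
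\end{lemma}

\begin{theorem}\label{thm:er}
Let $G$ be drawn from the ER model. Let $\delta\in(0,1)$, $q\ge1$ and $T\ge2$. There is $C=C(\epsilon)$ such that, if
\[
\kappa d\le(1-\epsilon)T\qquad\text{and}\qquad T/\ln T\ge Cq\Lambda,
\]
then for every $N$, with probability at least $1-\delta$, all games on $G$ satisfy
\begin{equation}\label{eq:times}
\tavg\le Cq\Lambda\,(\Lambda^2/\delta)^{1/q},\qquad \tmix\le Cq\Lambda\,(\Lambda^2N/\delta)^{1/q}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sb}
Let $G$ be drawn from the SB model. Suppose that $\rho_{\rm full}<1$ under full feedback, or $\rho_{\rm bandit}<1$ under bandit feedback. Let $\delta\in(0,1)$, $q\ge1$ and $T\ge2$. There is $C=C(P,\eta)$ such that, if $T/\ln T\ge Cq\Lambda$, then with probability at least $1-\delta$ all games on $G$ satisfy \eqref{eq:times}.
\end{theorem}

\begin{remark}
For fixed $\epsilon,\alpha,n$, we may take $q$ of order $T/\ln T$. At fixed $T$ this gives $\tmix\le N^{O(\ln T/T)}$. If $T\ge\ln^2N$ and $N$ is large, we may take $q=\ln N$, which gives $\tmix=O(\ln N)$.
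\end{remark}

We next relate the outcome of learning to equilibrium. This needs no relation between $T$ and $\alpha$.

\begin{proposition}\label{prop:qre}
Under the hypotheses of Lemma~\ref{lem:rand}, for every agent $k$ and round $t$,
\[
\E_G\Big[\sup\ \E\,\|\mathbf x_k(t)-\mathbf x_k^*\|_1\Big]\le Cn\big(e^{-ct/\Lambda}+\sqrt{n/T}\big).
\]
The supremum is over all games on $G$, all of their QRE $\mathbf x^*$, and all initial states. The inner expectation is over the sampled actions.
\end{proposition}

\noindent\textbf{Implications to learning in multi-agent games.} Global convergence of QLD at a size-independent rate is impossible. Fix $d,T>0$ and an integer $D>4T^2$. With high probability, the ER network has $\Omega(N)$ components that are stars with $D$ leaves. In the coordination game on such a star, the QRE correspond to the solutions of
\[
y=\tanh\Big(\frac D{2T}\tanh\frac y{2T}\Big),
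\]
where $y$ is the mean action of the centre. The right side is odd and bounded, with slope above $1$ at zero, so there are at least three solutions. QLD therefore has exponentially many fixed points. By Theorem~\ref{thm:er}, the algorithm nevertheless forgets its initial state quickly when $T$ is large enough.

Theorem~\ref{thm:sb} also supports a suggestion drawn from experiments in \cite{source}, that sparser communities can afford to explore less. Indeed, $\rho_{\rm full}<1$ as soon as $\eta_z>\frac12\sum_{z'}P_{zz'}$ for every $z$. At a large enough scale, each community needs only slightly more than half of its own expected degree.

\section{Tightness of the Bounds}

\paragraph{Expected Degree.} Reversing the full-feedback condition on the expected influence matrix makes convergence exponentially slow.

\begin{theorem}\label{thm:slow}
For all $\epsilon,B,\alpha$ there are $T_0,N_0,c>0$ such that the following holds for $T\ge T_0$ and $N\ge N_0$. Let $G$ have independent edges with probabilities $p_{kl}\le BT/N$, and let $T_k\in[T,BT]$. Suppose that some $v\in[1,B]^N$ satisfies
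\[
\sum_{l\neq k}p_{kl}v_l\ge2(1+\epsilon)T_kv_k\quad\text{for all }k.
\]
Then, with probability at least $1-e^{-N}$, the coordination game has $\tmix\ge\tavg\ge e^{cN}$ under either feedback. In particular, this holds in the SB model with $\rho_{\rm full}>1$ when $T$ and $N$ are large.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\alpha$ and $n$. Call $T$ \emph{safe} for $d$ if, with high probability, all games on the ER network of expected degree $d$ have $\tmix\le N$. Let $T^*(d)$ be the infimum of the rates above which every rate is safe. Then $T^*(d)<\infty$ for every $d$. As $d\to\infty$,
\[
\frac{T^*(d)}d\to\frac12\quad\text{(full feedback)},\qquad
\frac12-o(1)\le\frac{T^*(d)}d\le3+o(1)\quad\text{(bandit feedback)}.
\]
\end{corollary}

The upper bounds follow from Theorem~\ref{thm:er} with $q=2$ and $\delta=N^{-1/2}$. The lower bounds follow from Theorem~\ref{thm:slow} with $v=\one$, $B=8$ and $T=d/(2+2\epsilon)$.

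\paragraph{Learning Rate.} Theorem~\ref{thm:er} also requires $T$ to be large in terms of $1/\alpha$. Some such requirement is needed for its bound on $\tavg$. Under full feedback we can determine it up to logarithms.

\begin{theorem}\label{thm:alpha}
Consider the ER model with full feedback. Fix $\alpha$, $d\ge1$ and $T\ge2$ with $d/2\le(1-\epsilon)T$, and let $N\to\infty$. The following hold with $c,C$ depending only on $\epsilon$ and $n$.
\begin{enumerate}
\item[(a)] If $q\ge1$ and $\min\{T,\alpha T^2\}\ge Cq\ln^2T$, then with probability at least $1-\delta-o(1)$ all games satisfy \eqref{eq:times}. In particular, if $\alpha T^2\ge C\ln^3T$, then with this probability they all satisfy $\tavg\le C\delta^{-1}\alpha^{-1}\ln(2/\alpha)$.
\item[(b)] If $\alpha T^2\le c/\ln T$, then with high probability some two-action game on $G$ has $\tavg\ge e^{1/(32\alpha)}$.
\end{enumerate}
\end{theorem}

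\paragraph{Heavy Tails.} Bounded average degree is not sufficient in every network model.

\begin{proposition}\label{prop:star}
For each common exploration rate $T>0$ there is $c_T>0$ with the following property. Every network of maximum degree $D\ge1/c_T$ carries a two-action game with $\tmix\ge e^{c_TD}$, for every $\alpha$ and under either feedback.
\end{proposition}

Barab\'asi-Albert networks have $D=N^{1/2+o(1)}$ \cite{flaxman}. On them, no fixed exploration rate gives polynomial $\tmix$ in all games. ER networks with fixed $d$ have $D\sim\ln N/\ln\ln N$. So at fixed $T$, the power of $N$ in \eqref{eq:times} cannot be replaced by a power of $\ln N$.

\section{Conclusion}

For the stochastic Q-Learning algorithm on ER and SB networks, the exploration needed for fast convergence in distribution does not grow with the number of agents. With full feedback, a fixed learning rate and large degrees, the worst-case threshold is the point at which the expected influence matrix has spectral radius one.

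\paragraph{Future Work.} Under bandit feedback, our bounds on $T^*(d)$ differ by a factor of six. Our thresholds are sharp over all games, but do not exploit structure such as a small $\delta_I$, so particular games may converge with much less exploration. Finally, Theorem~\ref{thm:alpha}(b) is caused by local traps. We do not know how far below $\alpha^{-1/2}$ the exploration rate can fall while $\tmix$ stays polynomial in $N$.

\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:pre} introduces a coupling of two runs, and an inequality for sums over trees.
\item Appendix~\ref{app:det} proves Lemma~\ref{lem:det}.
\item Appendix~\ref{app:rand} proves Lemma~\ref{lem:rand}, Theorems~\ref{thm:er} and~\ref{thm:sb}, and Proposition~\ref{prop:qre}.
\item Appendix~\ref{app:slow} proves Theorem~\ref{thm:slow}.
\item Appendix~\ref{app:alpha} proves Theorem~\ref{thm:alpha} and Proposition~\ref{prop:star}.
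\end{itemize}

\section{Couplings and Sums over Trees}\label{app:pre}

Three consequences of Definition~\ref{def:hub} are used throughout. Every agent has $d_k/T_k\le2\ell_k$, regular agents have $\ell_k\le B$, and hubs have $\ell_h>1/2$.

Run two copies $Q,Q'$ of the algorithm from arbitrary initial states. In each round, independently over agents, draw $(a_k,a'_k)$ from a maximal coupling of $\mathbf x_k$ and $\mathbf x'_k$. Thus $a_k=a_k'=i$ with probability $\min\{x_{ki},x'_{ki}\}$. Write $\E_t$ for expectation given the past up to the start of round $t$. A superscript $+$ denotes the value in the next round.

Let $\xi_k=\one\{a_k\ne a'_k\}$ and $\Delta_k=Q_k-Q'_k$. Let $\osc$ be the largest entry of a vector minus its smallest entry. Define
\begin{align*}
\Phi_k&=\frac{\osc(\Delta_k)}{4\alpha T_k},& L_k&=\alpha\Phi_k&&\text{(full feedback)},\\
\Phi_k&=\frac{\|\Delta_k\|_1}{\alpha T_k},& L_k&=\frac1{T_k}\sum_{i\in\{a_k,a'_k\}}|\Delta_{ki}|&&\text{(bandit feedback)}.
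\end{align*}
Given the past, the pairs $(\xi_k,L_k)$ are independent over $k$.

\begin{lemma}\label{lem:one}
Let $\gamma_k=e^{-2\ell_k}/\Lambda$. Under either feedback, $\Phi_k\le2\Lambda\ell_k$, and
\begin{enumerate}
\item[(i)] $\Phi_k^+\le\Phi_k-L_k+(M\xi)_k$;
\item[(ii)] $\max\{\E_t\xi_k,\ \gamma_k\Phi_k\}\le\E_tL_k\le\alpha\Phi_k$;
\item[(iii)] $\E_t[(1-\xi_k)e^{5L_k}]\ge e^{\gamma_k\Phi_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\Phi_k$ follows from $|\Delta_{ki}|\le d_k$. We drop the index $k$ where possible.

\emph{Full feedback.} Each neighbour with $\xi_l=1$ contributes to $R-R'$ a vector with entries in $[-1,1]$, hence of oscillation at most $2$. This gives (i). Along the segment from $Q'$ to $Q$, the Boltzmann distribution $y$ has derivative $y_i(\Delta_i-\langle y,\Delta\rangle)/T_k$. A mean absolute deviation is at most half the range, so this derivative has $\ell_1$ norm at most $\osc(\Delta)/(2T_k)$. Hence $\E_t\xi\le\osc(\Delta)/(4T_k)=L$. Since $\gamma\le\alpha$, (ii) follows. Finally, $x'_i\ge x_ie^{-\osc(\Delta)/T_k}=x_ie^{-4L}$. So $\E_t(1-\xi)\ge e^{-4L}$, which gives (iii).

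\emph{Bandit feedback.} If $a=a'=i$, then only $\Delta_i$ changes, and $|\Delta_i^+|\le(1-\alpha)|\Delta_i|+\alpha\sum_{l\sim k}\xi_l$. If $a\ne a'$, then $\Delta_a^+=(1-\alpha)\Delta_a+\alpha(R_a-Q'_a)$. So $|\Delta_a^+|\le(1-\alpha)|\Delta_a|+\alpha d_k$, and likewise for $a'$. Both cases give (i).

By symmetry, assume that $\sum_ie^{Q_i/T_k}\ge\sum_ie^{Q_i'/T_k}$. Then $\min\{x_i,x_i'\}\ge x_ie^{-|\Delta_i|/T_k}$. Put $u=\sum_ix_i|\Delta_i|/T_k$. We obtain $\E_t\xi\le u$, and $u\ge\gamma\Phi$ because $x_i\ge e^{-d_k/T_k}/n$. Moreover,
\begin{equation}\label{eq:meanL}
\E_tL=\frac1{T_k}\sum_i\max\{x_i,x_i'\}|\Delta_i|\in[u,\alpha\Phi],
\end{equation}
which proves (ii). By Jensen's inequality, the left side of (iii) is at least $\sum_ix_ie^{4|\Delta_i|/T_k}\ge e^{4u}$.
\end{proof}

In what follows, a rooted tree has distinct vertices, and its edges point away from the root.

\begin{lemma}\label{lem:trees}
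Let $\nu$ be a nonnegative matrix on a finite set, with row sums $\nu_h$. Summing over all trees $\tau$ on subsets of this set with a given root,
\[
\sum_\tau\prod_{h\in\tau}e^{-\nu_h}\prod_{(h,h')\in\tau}\nu(h,h')\le1 .
\]
\end{lemma}

\begin{proof}
Consider a branching process in which an individual of type $h$ has independent Poisson$(\nu(h,h'))$ numbers of children of each type $h'$. Each summand is the probability that the whole family tree equals $\tau$. These events are disjoint.
\end{proof}

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Fix an agent $o$. We first assign to each hub, and to $o$, the discrepancy that can reach it through regular agents. We then prove a drift inequality for every set of hubs. Finally, we sum these inequalities over trees, so that the growth of one tree is absorbed by the decay of larger trees.

\subsection{Eliminating Regular Agents}

Let $\Pi$ be the diagonal matrix that projects onto $U$. Since $\Pi Mv\le\theta v$,
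\begin{equation}\label{eq:geom}
(M\Pi)^jMv\le\theta^j\ell\qquad(j\ge0).
\end{equation}
Put $c_h=5$ for hubs, and $c_o=1/\Lambda$ if $o$ is regular. For $h\in H\cup\{o\}$ and $h'\in H$, define
\[
g_h=c_h\one_h^\top\sum_{j\ge0}(bM\Pi)^j,\qquad X_h=g_h\Phi,\qquad K(h,h')=(g_hM)(h'),
\]
where $\one_h$ is a coordinate vector. The series converges because $b\theta<1$. We have $g_h=c_h\one_h^\top+bg_hM\Pi$, and hence
\begin{equation}\label{eq:green}
(g_hM)(k)\le g_h(k)/b\quad(k\in U),\qquad g_h(h')=5\cdot\one\{h=h'\}\quad(h'\in H).
\end{equation}
The $(h,h')$ entry of $(M\Pi)^jM$ vanishes unless $\dist(h,h')\le j+1$. From \eqref{eq:geom}, $b^2\theta<1$ and $\Phi\le2\Lambda Mv$, we get
\begin{equation}\label{eq:bounds}
g_hMv\le Cc_h\ell_h,\qquad X_h\le C\Lambda c_h\ell_h,\qquad\sum_{h'\in H}b^{\dist(h,h')}K(h,h')\le Cc_h\ell_h .
\end{equation}
Terms with $K(h,h')=0$ are omitted from such sums. By Lemma~\ref{lem:one}(i) and \eqref{eq:green},
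\begin{equation}\label{eq:step}
X_h^+-X_h\le-5L_h\one\{h\in H\}-\sum_{k\in U}g_h(k)\Big(L_k-\frac{\xi_k}b\Big)+\sum_{h'\in H}K(h,h')\xi_{h'} .
\end{equation}

\subsection{Drift of a Set of Hubs}\label{app:drift}

For $J\subseteq H\cup\{o\}$, write $X_J$, $g_J$ and $K(J,\cdot)$ for the sums over $h\in J$. Let
\[
\mu_h=\frac{1-1/b}{5\Lambda}e^{-2B-2\ell_h},\qquad\omega_h=C\Lambda\ell_h .
\]
We claim that the following hold in every state.
\begin{enumerate}
\item[(P1)] For every $J\subseteq H\cup\{o\}$,
\[
\E_te^{-X_J^+}\ge e^{-X_J}\Big(1+\sum_{h\in J}\mu_hX_h-\sum_{h'\in H\setminus J}K(J,h')\,\E_t\xi_{h'}\Big).
\]
\item[(P2)] Every hub has $\E_t\xi_h\le X_h$ and $\mu_he^{-X_h}\ge e^{-\omega_h}$.
\item[(P3)] If $o$ is regular, then $\E_t\xi_o\le\Lambda X_o$ and $\mu_oe^{-X_o}\ge c/\Lambda$.
\end{enumerate}
Properties (P2) and (P3) follow from $\E_t\xi_h\le\Phi_h\le X_h/c_h$ and \eqref{eq:bounds}. For (P1), sum \eqref{eq:step} over $J$. This gives $X_J^+-X_J\le\sum_kY_k$, where
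\[
Y_k=\begin{cases}
-g_J(k)(L_k-\xi_k/b),&k\in U,\\
-5L_k+K(J,k)\xi_k,&k\in H\cap J,\\
K(J,k)\xi_k,&k\in H\setminus J.
\end{cases}
\]
The $Y_k$ are conditionally independent. In the first and third cases, use Jensen's inequality and Lemma~\ref{lem:one}(ii). In the second case, restrict to the event $\xi_k=0$ and use Lemma~\ref{lem:one}(iii), so that the size of $K(J,k)$ is irrelevant. We obtain
\[
\ln\E_te^{-(X_J^+-X_J)}\ge\Big(1-\frac1b\Big)\sum_{k\in U}g_J(k)\gamma_k\Phi_k+\sum_{h\in H\cap J}\gamma_h\Phi_h-\sum_{h'\in H\setminus J}K(J,h')\E_t\xi_{h'} .
\]
As $\gamma_k\ge e^{-2B}/\Lambda$ on $U$, the first two terms total at least $\sum_{h\in J}\mu_hX_h$. Now $e^y\ge1+y$ gives (P1).

\subsection{The Lyapunov Function}

We state the remaining step in a form that Appendix~\ref{app:alpha} will reuse. Write $\omega(S)=\sum_{h\in S\cap H}\omega_h$.

\begin{lemma}\label{lem:lyap}
Let $K$ be as above. Let $X_h\ge0$ be any functions of $(Q,Q')$ that satisfy (P1)--(P3) for some numbers $\mu_h\in(0,1]$ and $\omega_h\ge0$. Then, for $q\ge1$ and $t\ge1$,
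\[
\Prob\big(\xi_o(s)=1\text{ for some }s\ge t\big)\le\Lambda^2\Big(\frac{Cq\Lambda}t\Big)^qe^{\Sigma},
\]
where $\Sigma$ is the maximum of $(q+2)\omega(S)+CW(S)-\beta(|S|-1)$ over connected sets $S\ni o$.
\end{lemma}

\begin{proof}
Let $\tau$ range over the trees rooted at $o$ whose other vertices are hubs. Their edges need not be edges of $G$. Define
\[
\pi(\tau)=\prod_{(h,h')\in\tau}2K(h,h')e^{\omega_{h'}},\qquad V=\sum_\tau\pi(\tau)\big(1-e^{-X_\tau}\big).
\]

\emph{Drift of $V$.} By (P1) and (P2),
\[
\E_tV^+-V\le-\sum_\tau\pi(\tau)e^{-X_\tau}\sum_{h\in\tau}\mu_hX_h+\sum_\tau\sum_{h\in\tau}\sum_{h'\in H\setminus\tau}\pi(\tau)K(h,h')e^{-X_\tau}X_{h'} .
\]
Given $(\tau,h,h')$, let $\tau'$ be $\tau$ with $h'$ attached as a child of $h$. By (P2),
\[
\pi(\tau)K(h,h')e^{-X_\tau}X_{h'}=\tfrac12\pi(\tau')e^{-\omega_{h'}}e^{-X_\tau}X_{h'}\le\tfrac12\pi(\tau')e^{-X_{\tau'}}\mu_{h'}X_{h'} .
\]
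The pair $(\tau',h')$ determines $(\tau,h,h')$. So the positive sum cancels at most half of the negative one. Next, for each $h\in\tau$, (P2) and (P3) give
\[
\mu_he^{-X_\tau}\ge\prod_{k\in\tau}\mu_ke^{-X_k}\ge\frac c\Lambda e^{-\omega(\tau)} .
\]
Since $X_\tau\ge1-e^{-X_\tau}$, we conclude that
\begin{equation}\label{eq:V}
\E_tV^+\le V-\frac c\Lambda\sum_\tau\pi(\tau)e^{-\omega(\tau)}\big(1-e^{-X_\tau}\big).
\end{equation}

\emph{Decay of $V$.} Put $q'=q+1$ and $Z=\sum_\tau\pi(\tau)e^{q'\omega(\tau)}$. Let $f_\tau=\E(1-e^{-X_\tau(t)})\le1$. H\"older's inequality gives
\[
\E V(t)=\sum_\tau\pi(\tau)f_\tau\le\Big(\sum_\tau\pi(\tau)e^{-\omega(\tau)}f_\tau\Big)^{q'/(q'+1)}Z^{1/(q'+1)} .
\]
By \eqref{eq:V}, the numbers $y_t=\E V(t)/Z\in[0,1]$ satisfy $y_{t+1}\le y_t(1-cy_t^{1/q'}/\Lambda)$. Hence $y_{t+1}^{-1/q'}\ge y_t^{-1/q'}+c/(q'\Lambda)$, and so $y_t\le(Cq'\Lambda/t)^{q'}$. The one-vertex tree has $\pi=1$. Therefore $\E_t\xi_o\le\Lambda\min\{1,X_o\}\le2\Lambda V$. Using $\sum_{s\ge t}s^{-q-1}\le2t^{-q}$ and $q+1\le2^q$, we get
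\[
\sum_{s\ge t}\E\,\xi_o(s)\le\Lambda^2(Cq\Lambda/t)^qZ .
\]

\emph{Bound on $Z$.} Let $\nu(h,h')=2b^{\dist(h,h')}K(h,h')$ for $h'\in H$, and $\nu(h,h')=0$ otherwise. Its row sums satisfy $\nu_h\le C\ell_h$ by \eqref{eq:bounds}. Given $\tau$ with $\pi(\tau)>0$, replace each of its edges by a shortest path in $G$. This produces a connected set $S\supseteq\tau$ with $|S|-1\le\sum_{(h,h')\in\tau}\dist(h,h')$. Also $\sum_{h\in\tau}\nu_h\le C+CW(S)$. Thus
\[
\pi(\tau)e^{q'\omega(\tau)}\le e^{(q+2)\omega(S)-\beta(|S|-1)}\prod_{(h,h')\in\tau}\nu(h,h')\le e^{C+\Sigma}\prod_{h\in\tau}e^{-\nu_h}\prod_{(h,h')\in\tau}\nu(h,h').
\]
Lemma~\ref{lem:trees} gives $Z\le e^{C+\Sigma}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
With $\omega_h=C\Lambda\ell_h$ we have $\Sigma\le\sigma_o(Cq\Lambda)$. The total variation distance between the two laws is at most the probability that some $o\in S$ has $\xi_o(s)=1$ for some $s\ge t$. Apply Lemma~\ref{lem:lyap} and a union bound.
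\end{proof}

\section{Proofs for Random Networks}\label{app:rand}

\begin{proof}[Proof of Lemma~\ref{lem:rand}]
We have $\E\ell_k\le(1-\epsilon)v_k\le B$. So all expected degrees are at most $\bar d=2B^2T$. Put $Y_k=\ell_k-\E\ell_k-\epsilon/4$. A hub has $Y_k\ge\epsilon/4$, and so $\ell_k\le B+\epsilon/4+Y_k\le(6B/\epsilon)Y_k$. Therefore
\begin{equation}\label{eq:WY}
W(S)\le\frac{6B}\epsilon\max_{J\subseteq S}\sum_{k\in J}Y_k .
\end{equation}

Fix $J$, and let $f$ range over the possible edges. We can write $\sum_{k\in J}\ell_k=\sum_fw_fG_f$, where $0\le w_f\le6B/T$ and $\sum_fw_fp_f\le B|J|$. Let $\chi=\epsilon T/(24B^2)$, so that $\chi w_f\le1$. Then
\[
\E e^{\chi w_f(G_f-p_f)}\le e^{\chi^2w_f^2p_f},\qquad\E\big[G_fe^{\chi w_f(G_f-p_f)}\big]\le ep_f,\qquad\sum_f\chi^2w_f^2p_f\le\frac{\chi\epsilon|J|}4 .
\]
By independence, every tree $\tau$ on a subset of $\mathcal N$ satisfies
\[
\E\Big[\one\{\tau\subseteq G\}\exp\Big(\chi\sum_{k\in J}Y_k\Big)\Big]\le\prod_{f\in\tau}ep_f .
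\]
Let $\varrho=\beta^{-1}\ln(2e^2\bar d)\ge1$. Choose $c$ so that $\lambda_T=cT/\ln T\le\chi\epsilon/(6B\varrho)$ for all $T\ge2$. Every connected set containing $k$ has a spanning tree $\tau$ rooted at $k$. If $\tau$ has $|\tau|$ vertices, there are $2^{|\tau|}$ choices of $J$ in \eqref{eq:WY}. Hence
\[
\E e^{\varrho\sigma_k(\lambda_T)}\le\sum_\tau2^{|\tau|}(2e^2\bar d)^{-(|\tau|-1)}\prod_{f\in\tau}ep_f=2e\sum_\tau e^{-|\tau|}\prod_{f\in\tau}\frac{p_f}{\bar d}\le2e .
\]
The last step is Lemma~\ref{lem:trees} for the matrix $(p_{kl}/\bar d)$, whose row sums are at most $1$. The claim follows because $\sigma_k\ge0$ and $\varrho\ge1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:er} and~\ref{thm:sb}]
In the ER model, Lemma~\ref{lem:rand} applies with $v=\one$ and $B=1$. In the SB model, take the Perron vector of the matrix that defines $\rho_{\rm full}$ or $\rho_{\rm bandit}$, scaled to have least entry $1$. Let $v_k$ be its $z(k)$th entry. Lemma~\ref{lem:rand} then applies with $\epsilon$ and $B$ depending only on $P$ and $\eta$.

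The condition on $T/\ln T$ makes the argument $Cq\Lambda$ in Lemma~\ref{lem:det} at most $\lambda_T$. By Markov's inequality, $N^{-1}\sum_ke^{\sigma_k(\lambda_T)}\le6/\delta$ with probability at least $1-\delta$. This event does not depend on the payoffs. Lemma~\ref{lem:det} gives
\[
t_S\le Cq\Lambda\Big(\Lambda^2\sum_{k\in S}e^{\sigma_k(\lambda_T)}\Big)^{1/q}.
\]
Taking $S=\mathcal N$ bounds $\tmix$. Averaging over singletons, and using the concavity of $y^{1/q}$, bounds $\tavg$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qre}]
Fix a game and a QRE, and let $Q^*_{ki}=r_{ki}(\mathbf x^*)$. Its Boltzmann distribution is $\mathbf x^*$. Let $\Phi_k,\bar\xi_k,\bar L_k$ be the values of $\Phi_k,\E_t\xi_k,\E_tL_k$ at the pair of states $(Q(t),Q^*)$. They satisfy Lemma~\ref{lem:one}(ii), and $\bar\xi_k=\frac12\|\mathbf x_k-\mathbf x^*_k\|_1$. We keep $Q^*$ frozen while $Q$ evolves.

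We have $|r_{ki}(\mathbf x)-Q^*_{ki}|\le\sum_{l\sim k}\bar\xi_l$. Given the past, $R_{ki}-r_{ki}(\mathbf x)$ is centred, independent of $a_k$, and has variance at most $d_k/4$. For regular $k$, we also have $\sqrt{d_k}/T_k\le\sqrt{2B/T}$. The update \eqref{eq:update} therefore gives
\begin{equation}\label{eq:qre}
\E_t\Phi_k^+\le\Phi_k-\bar L_k+(M\bar\xi)_k+C\sqrt{n/T}\qquad(k\in U).
\end{equation}
Under bandit feedback, the update directly gives the decrease $\sum_ix_{ki}|\Delta_{ki}|/T_k$. By \eqref{eq:meanL}, this is at least $\bar L_k-\bar\xi_kd_k/T_k$, and the diagonal of $M$ covers the difference.

Let $o$ be regular. Then $g_o$ is supported on $U$, and $g_o\one\le c_oB+bg_oMv\le C/\Lambda$. Combining \eqref{eq:qre} with \eqref{eq:green} and \eqref{eq:bounds}, and bounding $\bar\xi_h\le1$ at hubs, gives
\[
\E_tX_o^+\le\Big(1-\frac c\Lambda\Big)X_o+\frac C\Lambda\Big(b^{-\dist(o,H)}+\sqrt{n/T}\Big).
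\]
Since $X_o(0)\le C$ and $\bar\xi_o\le\alpha\Phi_o\le nX_o$,
\[
\E\,\bar\xi_o(t)\le Cn\big(e^{-ct/\Lambda}+b^{-\dist(o,H)}+\sqrt{n/T}\big).
\]
This holds trivially when $o$ is a hub. A shortest path from $o$ to $H$ shows that $b^{-\dist(o,H)}\le e^{\sigma_o(\lambda_T)-\lambda_T/2}$. By Lemma~\ref{lem:rand}, the mean of this over $G$ is at most $6e^{-\lambda_T/2}\le C/\sqrt T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Constants in this section may also depend on $\alpha$. Let $\bar G=\E G$. For $u,u'\in\{\pm1\}^N$, the quantity $u^\top(G-\bar G)u'$ is a sum of independent centred terms bounded by $2$, with total variance at most $2BTN$. Apply Bernstein's inequality and a union bound over the $4^N$ pairs. With probability at least $1-e^{-N}$,
\begin{equation}\label{eq:disc}
\|(G-\bar G)u\|_1\le CN\sqrt T\quad\text{for all }u\in\{\pm1\}^N .
\end{equation}
Fix such a network. In the coordination game, $R_{k\pm}=(d_k\pm(Ga)_k)/2$.

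\emph{Aligned agents.} Choose $\zeta\in(0,1/B]$ so that $(1+\epsilon)\tanh y\ge(1+3\epsilon/4)y$ on $[0,\zeta B]$. Put $y_k=\zeta v_k$ and $\delta=\epsilon\zeta/(400B)$. Call $k$ \emph{aligned} if
\[
Q_{k+}\ge d_k/2+T_ky_k\quad\text{and}\quad Q_{k-}\le d_k/2-T_ky_k .
\]
An aligned agent has $\E_ta_k\ge\tanh y_k$. Call $k$ \emph{supported} in a round if $(Ga)_k\ge2(1+\epsilon/4)T_ky_k$. Its two rewards then satisfy the displayed inequalities with a margin of $\epsilon\zeta T/4$. So an aligned agent that is supported stays aligned, under either feedback.

Suppose that at most $2\delta N$ agents are unaligned. Then, for every $k$,
\[
\E_t(\bar Ga)_k\ge2(1+3\epsilon/4)T_ky_k-4\delta BT\ge2(1+\epsilon/2)T_ky_k .
\]
By Hoeffding's inequality and $p_{kl}\le BT/N$, all the $(\bar Ga)_k$ are within $\epsilon\zeta T/4$ of their means with probability at least $1-e^{-cN}$. By \eqref{eq:disc}, all but $CN/\sqrt T$ agents have $|(Ga)_k-(\bar Ga)_k|\le\epsilon\zeta T/4$. These agents are then supported.

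\emph{Recovery.} Taking $u=\one$ in \eqref{eq:disc} shows that all but $CN/\sqrt T$ agents satisfy
\begin{equation}\label{eq:deg}
2T_ky_k\le d_k\le2BT .
\end{equation}
Such an agent always gives each action probability at least $e^{-2B}/2$. Generate its actions from independent uniform variables, so that a fixed interval of this length forces each action. Choose $j\ge1$ with $2B(1-\alpha)^j\le\epsilon\zeta/4$. Choose $t_0$ so that, in $t_0$ rounds, each action is forced at least $j$ times with probability at least $1-\delta/4$. These events are independent over agents. So, with probability at least $1-e^{-cN}$, they fail for at most $\delta N/2$ agents.

Suppose that an agent satisfies \eqref{eq:deg}, is supported in all $t_0$ rounds, and plays each action at least $j$ times. Its old Q-values then retain weight at most $(1-\alpha)^j$, so it ends aligned.

Take $T_0$ so large that $(t_0+1)C/\sqrt T\le\delta/2$. Suppose that a block of $t_0$ rounds starts with at most $\delta N$ unaligned agents. With probability at least $1-e^{-cN}$, there are at most $2\delta N$ throughout the block, and at most $\delta N$ at its end.

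\emph{Conclusion.} Start from $Q_k=(d_k,0)$ for all $k$. Every agent satisfying \eqref{eq:deg} is then aligned. Let $t=\lceil e^{c'N}\rceil$ with $c'$ small. With probability $1-o(1)$, at most $2\delta N$ agents are unaligned in each round before $2t$.

Let $F_k$ be the fraction of the rounds in $[t,2t)$ in which $k$ is unaligned. For large $N$, at least half of the agents have $\E F_k\le6\delta$. Each of them has $F_k\le48\delta$ with probability at least $7/8$. In that case, the average of $\E_sa_k(s)$ over $[t,2t)$ is at least $\tanh\zeta-96\delta\ge\zeta/4$. By Azuma's inequality, $\sum_{t\le s<2t}a_k(s)>0$ with probability at least $3/4$. By symmetry, this probability is at most $1/4$ when all agents start from $(0,d_k)$. Hence $t_{\{k\}}>t$ for half of the agents, and $\tavg\ge t/2$.

For the SB model, take $v$ from the Perron vector as in Appendix~\ref{app:rand}. The missing term $l=k$ changes $\sum_lp_{kl}v_l$ by a factor $1-O(1/N)$. \qed

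\section{Proofs of Theorem~\ref{thm:alpha} and Proposition~\ref{prop:star}}\label{app:alpha}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}(a)]
Constants may now depend on $n$. We have $v=\one$, $M=G/(2T)$ and $L_k=\alpha\Phi_k$. The matrix $K$ is symmetric on $H\times H$. The hypothesis forces $T$ to be large, and gives $\ln\Lambda\le C\ln T$.

\emph{Step 1: smaller weights.} Fix $o$, and let $\mu=\alpha(1-1/b)/5$. For each hub, put $K_h=\sum_{h'\in H}K(h,h')$ and $m_h=C_0\ell_h+4K_h/\mu$, where $C_0\ge2$ is a large constant. Let $\tilde X_h=\phi_h(X_h)$, where
\[
\phi_h(y)=y\quad(y\le m_h),\qquad\phi_h(y)=m_h\big(1+\ln(y/m_h)\big)\quad(y>m_h).
\]
If $o$ is regular, let $\tilde X_o=X_o$. The function $\phi_h$ is concave and increasing. By \eqref{eq:bounds},
\begin{equation}\label{eq:tilde}
\min\{1,X_h\}\le\tilde X_h\le Cm_h\ln\Lambda .
\end{equation}

We check (P1) for $\tilde X$. Split $J$ into $J_1=\{h\in J\cap H:X_h>m_h\}$ and $J_0=J\setminus J_1$. By concavity,
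\[
\tilde X_J^+-\tilde X_J\le\big(X_{J_0}^+-X_{J_0}\big)+\sum_{h\in J_1}\frac{m_h}{X_h}\big(X_h^+-X_h\big).
\]
Bound the first bracket by $\sum_kY_k$, as in Appendix~\ref{app:drift} with $J_0$ in place of $J$. For $h\in J_1$, symmetry and \eqref{eq:bounds} give the deterministic bound $Y_h\le K(J_0,h)\le K_h+C/\Lambda$.

Bound each remaining summand by \eqref{eq:step}, replacing the last sum there by $K_h$. This bound is a constant plus terms that each depend on the draw of one regular agent. Its conditional mean is at most $(m_h/X_h)(-\mu X_h+K_h)\le-\mu m_h+K_h$.

Now apply Jensen's inequality at the regular agents, and treat the hubs outside $J_1$ as before. In the resulting lower bound for $\ln\E_te^{-(\tilde X_J^+-\tilde X_J)}$, each $h\in J_0$ contributes at least $\mu_h\tilde X_h$. Each $h'\in H\setminus J$ contributes at least $-K(J,h')\E_t\xi_{h'}$. For large $C_0$, each $h\in J_1$ contributes at least
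\[
\mu m_h-2K_h-C/\Lambda\ge\frac{\mu m_h}2\ge\frac{\mu\tilde X_h}{C\ln\Lambda}.
\]
So (P1) holds with $\min\{\mu_h,\mu/(C\ln\Lambda)\}$ in place of $\mu_h$ at hubs. Property (P3) is unchanged. By \eqref{eq:tilde}, (P2) holds with
\[
\omega_h=C(\ell_h+K_h/\alpha)\ln\Lambda .
\]

\emph{Step 2: little influence returns to hubs.} We claim that, with high probability,
\begin{equation}\label{eq:KJJ}
\sum_{h,h'\in J}K(h,h')\le CW(J)/T\quad\text{for all }J\subseteq H .
\end{equation}
For large $N$ we have $Np\le3T$. Let $s\le N/(810T^3)$. The probability that some set of $s$ agents spans at least $3s/2$ edges is at most
\[
(eN/s)^s(sp)^{3s/2}=\big(e(Np)^{3/2}(s/N)^{1/2}\big)^s\le2^{-s}.
\]
For each fixed $s$, the middle expression tends to zero. So with high probability there is no such set of any of these sizes.

Hubs have degree above $2\theta T$, while $d\le2(1-\epsilon)T$. By the law of large numbers for degrees and the Poisson tail bound, $\sum_{h\in H}(1+d_h)\le CTe^{-cT}N\le N/(810T^3)$ with high probability. Assume that both events hold.

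Fix $J\subseteq H$. Let $d_J(k)$ count the neighbours of $k$ in $J$, and let $U_2=\{k\in U:d_J(k)\ge2\}$. Let $E_J$ be the number of edges inside $J$ or between $J$ and $U_2$. Then $E_J\le\frac32(|J|+|U_2|)$ and $|U_2|\le E_J/2$. Hence $E_J\le6|J|\le12W(J)$.

The matrix $\Pi M\Pi$ is symmetric and nonnegative, with row sums at most $\theta$. So its spectral norm is at most $\theta$. With $u=\Pi M\one_J$, the left side of \eqref{eq:KJJ} equals
\[
5\,\one_J^\top M\one_J+5b\,u^\top(I-b\Pi M\Pi)^{-1}u\le\frac{5E_J}T+\frac C{T^2}\sum_{k\in U}d_J(k)^2 .
\]
Regular agents have degree at most $2T$. So the last sum is at most $\sum_{h\in J}d_h+2TE_J=2T(W(J)+E_J)$. This proves \eqref{eq:KJJ}.

\emph{Step 3: comparison with the exposure.} Let $S\ni o$ be connected. Let $J$ be the set of hubs within distance $\beta^{-1}\ln T$ of $S\cap H$. Add to $S$ a shortest path to each member of $J$. The resulting set $\bar S$ is connected, and $\beta|\bar S|\le\beta|S|+2W(\bar S)\ln T$.

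By \eqref{eq:bounds}, the hubs outside $J$ contribute at most $C\ell_h/T$ to $K_h$, for each $h\in S\cap H$. With \eqref{eq:KJJ}, this gives $\sum_{h\in S\cap H}K_h\le CW(\bar S)/T$. Therefore
\[
(q+2)\omega(S)+CW(S)-\beta(|S|-1)\le Cq\Big(1+\frac1{\alpha T}\Big)(\ln T)\,W(\bar S)-\beta(|\bar S|-1).
\]
By hypothesis, the coefficient of $W(\bar S)$ is at most $\lambda_T$. So Lemma~\ref{lem:lyap} applies to $\tilde X$ with $\Sigma\le\sigma_o(\lambda_T)$, and \eqref{eq:times} follows as in Appendix~\ref{app:rand}. For the last assertion take $q=2\ln\Lambda$, so that $\Lambda^{2/q}=e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}(b)]
Let $D=\lceil30T^2\rceil$, so that $2d\le D\le31T^2$. Consider the agents of degree $D$ whose neighbours all have degree at most $D$. The ER network converges locally in probability to the Poisson$(d)$ branching tree \cite{hofstad}. So the proportion of such agents converges to a limit that is at least $e^{-d}d^D2^{-D}/D!$. Each of their stars meets at most $D^2$ others. With high probability, there are therefore $Ne^{-CT^2\ln T}$ vertex-disjoint stars with $D$ leaves. Put the coordination game on their edges, and zero payoffs elsewhere.

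In one star, start the centre $k$ at $(D,0)$ and every leaf $l$ at $(1,0)$. The leaves then share the value $z=Q_{l+}-Q_{l-}$. With $y=(Q_{k+}-Q_{k-})/(2T)$,
\[
z^+=(1-\alpha)z+\alpha a_k,\qquad y^+=(1-\alpha)y+\frac\alpha{2T}\sum_la_l .
\]
Initially $z=1$ and $y\ge3$. While $z\ge1/2$ and $y\ge2$, we have $\E_ta_k\ge0.9$ and
\[
\E_t\frac1{2T}\sum_la_l\ge\frac D{2T}\tanh\frac1{4T}\ge3 .
\]
A first exit from this region in round $t$ therefore requires the discounted sum of the noise to fall below $-0.4$ for $z$, or below $-1$ for $y$. These are sums of martingale differences, one for each sampled action. Their squared ranges total at most $4\alpha$ and $31\alpha$ respectively. By the Azuma-Hoeffding inequality, each event has probability at most $e^{-1/(16\alpha)}$.

For $t\le e^{1/(16\alpha)}/20$, it follows that $\Prob(a_k(t)=1)\ge0.9\cdot0.95>3/4$. From the mirrored initial state, this probability is below $1/4$. Hence $\tavg\ge\exp(1/(16\alpha)-CT^2\ln T)$. This is at least $e^{1/(32\alpha)}$ when $c$ is small.
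\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Put the coordination game on the edges at an agent $k$ of degree $D$, and zero payoffs elsewhere. Start $k$ at $(D,0)$ and its neighbours at $(1,0)$. Let $u=\tanh(1/(2T))$. Call a round \emph{good} if $a_k=1$ and $\sum_{l\sim k}a_l\ge uD/2$.

After any run of good rounds from the start, under either feedback, the neighbours are still at $(1,0)$. Also $Q_{k+}\ge D/2+uD/4$ and $Q_{k-}\le D/2-uD/4$. The next round then fails to be good with probability at most $e^{-uD/(2T)}+e^{-u^2D/8}$. So for small $c_T$ and $D\ge1/c_T$, we have $\Prob(a_k(t)=1)\ge3/4$ for all $t\le e^{c_TD}$. Comparing with the mirrored initial state gives the result.
\end{proof}

\end{document}
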